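\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\bar{\theta}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\np}[1]{\|#1\|_\pi}

\title{Row-Stochastic and Doubly Stochastic Gradient Tracking\\
Share One Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized gradient tracking can minimize a weighted sum of local losses in
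two ways: the weights go either into the losses or into the mixing matrix.
Liu, Kong, Lu, Yuan, and Zhao proved explicit nonconvex convergence rates for
both designs, by unrolling a block recursion, computing the norms of its
powers, and summing the resulting series. We give a short proof that needs none
of these steps. After the tracker is replaced by its conditional expectation,
the parameter error and the tracker error obey recursions of the same form.
Convexity of the square bounds each of them, and the tracker error telescopes
when the two bounds are added. A single argument covers both designs, because
the weights affect the consensus error only through their largest ratio to the
stationary distribution. We recover the theorem of Liu et al.\ with all its
constants and on its whole step-size range. The bound we obtain is in fact
smaller, and it does not require a self-adjoint mixing matrix.
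\end{abstract}

\section{Introduction}
When the nodes of a network hold unequal amounts of data, the natural training
objective is a weighted average of their losses:
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\ F(\theta)=\frac1n\sum_{i=1}^n\lambda_iF_i(\theta),
\qquad F_i(\theta)=\E_{\xi\sim\mathcal D_i}[f_i(\theta;\xi)],
\end{equation}
with fixed weights $\lambda_i>0$ that sum to $n$. Liu et al.~\cite{liu2025row}
study two ways of applying stochastic gradient tracking (GT)
to~\eqref{eq:problem}.
\begin{itemize}
\item \textbf{Strategy I} multiplies the gradient of node $i$ by $\lambda_i$
and mixes with a doubly stochastic matrix.
\item \textbf{Strategy II} leaves the gradients unchanged and mixes with a
row-stochastic matrix that has stationary distribution $\lambda/n$.
\end{itemize}
Their main theorem~\cite[Theorem~6.5]{liu2025row}, restated below as
Theorem~\ref{th:liu}, gives an explicit rate for each strategy. The rate for
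Strategy~I carries extra weight-dependent factors, and their comparison of the
strategies rests on these factors. The proof occupies an appendix with sixteen
lemmas, which suggests three questions:
\begin{itemize}
\item[(Q1)] \emph{Can the same constants be reached by looking at one iteration
at a time?}
\item[(Q2)] \emph{Can one argument serve both strategies, and does it need
self-adjointness?}
\item[(Q3)] \emph{Does the comparison of the strategies survive the
simplification?}
\end{itemize}

\noindent\textbf{Main contributions.} We answer them in order.
\begin{itemize}
\item[(C1)] We bound the accumulated consensus error by applying one two-line
inequality twice (Proposition~\ref{prop:consensus}). There are no matrix
powers, series, double sums, or cross terms to estimate. The resulting rate
(Theorem~\ref{th:main}) implies Theorem~\ref{th:liu} term by term, and shows
that its two correction factors and its $\alpha^4$ term can be deleted.
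\item[(C2)] We treat an arbitrary stationary distribution $\pi$. The two
strategies are the cases $\pi=\one/n$ and $\pi=\lambda/n$, and the extra
factors come from the number $\ell=\max_i\lambda_i/(n\pi_i)$. Of the mixing
matrix we use only that it contracts disagreement in the $\pi$-weighted norm.
\item[(C3)] The spectral-gap comparison~\cite[Theorem~7.1]{liu2025row} follows
in a few lines (Corollary~\ref{cor:compare}).
\end{itemize}

\section{Related Works}
\textbf{Gradient tracking with uniform weights.}
GT was developed in~\cite{xu2015,dilorenzo2016,nedic2017}, and Pu and
Nedi\'c~\cite{pu2021} analyzed its stochastic version for strongly convex
losses. For nonconvex losses, Xin, Khan, and Kar~\cite{xin2021} obtain the
inverse-cubic dependence on the spectral gap that also appears here. They
expand the squared tracker error and then estimate its correlations with the
noise and with the gradient increment. Koloskova, Lin, and
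Stich~\cite{koloskova2021} unroll a block recursion over windows of iterations.
Our descent lemma is standard, and the use of its negative term to absorb part
of the consensus error follows~\cite{lian2017,xin2021}.

\medskip\noindent\textbf{Changes of the tracking variable.}
Subtracting the current stochastic gradient from the tracker is a known
device~\cite{liu2023local}. Alghunaim and Yuan~\cite{alghunaim2022} center a
dual variable using the gradients at the network average, and then apply a
similarity transformation. The closest arguments to ours are the one-step
Lyapunov analysis of Alghunaim~\cite{alghunaim2026} for time-varying networks
and the baseline analysis of Alghunaim, Cai, and
Sayed~\cite[Sections~2.3 and~3]{acs2026} for strongly convex losses. The latter
removes the current sample from the tracker, centers it using the gradients at
the minimizer, and rescales it by a multiple of the step size over the gap. We
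use the same removal and rescaling, but center using the gradients at the
\emph{current local iterates}. With the other two centerings, a biased gradient
error accompanies the noise in the recursions, and it has to be split off and
bounded. With ours this error is absent, and no convexity of the losses is
needed.

\medskip\noindent\textbf{Heterogeneous weights.}
Compensating for the stationary distribution by rescaling local gradients is
familiar from exact diffusion~\cite{yuan2019}, and norms weighted by that
distribution are used for GT in~\cite{xin2019}. The only earlier proof of
Theorem~\ref{th:liu} that we know is the one in~\cite{liu2025row}, which builds
on~\cite{koloskova2021}. The uniform-weight theorems above do not cover
Strategy~II, and applying a uniform-weight bound to the losses $\lambda_iF_i$
costs additional powers of $\lmax$~\cite[Section~6.4]{liu2025row}.

\section{Preliminaries}
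We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector.
A matrix $Z\in\R^{n\times d}$ has rows $z_1,\dots,z_n$, one for each node, and
$\|Z\|_{F,\lambda}^2=\sum_i\lambda_i\|z_i\|^2$. Let $\lmax$ and
$\lambda_{\min}$ be the extreme weights, and put
\[
\kappa_\lambda^2=\frac{\lmax}{\lambda_{\min}},\qquad
c_\lambda=\frac1{n^2}\sum_{i=1}^n\lambda_i^2\le1 .
\]
The $\sigma$-field $\cF_t$ is generated by the samples drawn before iteration
$t$. The starting point is deterministic; a random one is handled by
conditioning on it.

\section{Algorithm Overview}
Let $W$ be a row-stochastic matrix, and let $\pi$ be a positive probability
vector with $\pi^\top W=\pi^\top$. Define
\[
G=\operatorname{diag}\Big(\frac{\lambda_i}{n\pi_i}\Big),\qquad
\ell=\max_i\frac{\lambda_i}{n\pi_i}\ge1 .
\]
The matrix $\Theta_t$ has the local iterates $\theta_{i,t}$ as its rows. The
matrices $g_t$ and $h_t$ have rows $g_{i,t}=\nabla f_i(\theta_{i,t};\xi_{i,t})$
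and $h_{i,t}=\nabla F_i(\theta_{i,t})$. Weighted GT with step size $\alpha>0$
is the iteration
\begin{equation}\label{eq:gt}
\Theta_{t+1}=W(\Theta_t-\alpha Y_t),\qquad
Y_{t+1}=WY_t+G(g_{t+1}-g_t),\qquad Y_0=Gg_0 .
\end{equation}
Algorithm~1 of~\cite{liu2025row} consists of the following two cases.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\pi$ & $G$ & $\ell$\\
\midrule
Strategy I & $\one/n$ & $\operatorname{diag}(\lambda)$ & $\lmax$\\
Strategy II & $\lambda/n$ & $I$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Aggregate dynamics.}
Put $\tb_t=\sum_i\pi_i\theta_{i,t}$,
$\bar g_t=\frac1n\sum_i\lambda_ig_{i,t}$, and
$\bar h_t=\frac1n\sum_i\lambda_ih_{i,t}$. Since $\pi^\top W=\pi^\top$ and
$\pi^\top G=\lambda^\top/n$, induction gives $\sum_i\pi_iy_{i,t}=\bar g_t$.
Hence
\begin{equation}\label{eq:mean}
\tb_{t+1}=\tb_t-\alpha\bar g_t .
\end{equation}

\section{The \texorpdfstring{$L^2(\pi;\R^d)$}{L2(pi;Rd)}-Hilbert Space}
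Liu et al.\ measure both strategies in the norm given by the loss weights. We
measure each in the norm given by its own stationary distribution,
\[
\np{Z}^2=\sum_{i=1}^n\pi_i\|z_i\|^2,
\]
and use the same symbol for the induced operator norm. The loss weights are
then handled by two inequalities, both immediate from $\lambda_i/n\le\ell\pi_i$:
\begin{equation}\label{eq:weights}
\tfrac1n\|Z\|_{F,\lambda}^2\le\ell\np{Z}^2,\qquad
\np{GZ}^2\le\tfrac{\ell}{n}\|Z\|_{F,\lambda}^2 .
\end{equation}
The matrix $\Pi=\one\pi^\top$ is the orthogonal projection onto the matrices
with equal rows. Set
\[
M=W-\Pi,\qquad \rho=\np{M},\qquad \delta=1-\rho .
\]
From $W\Pi=\Pi W=\Pi^2=\Pi$ we get
\begin{equation}\label{eq:algebra}
(I-\Pi)W=M=M(I-\Pi),\qquad MW=M^2 .
\end{equation}

\noindent\textbf{The matrices of the two strategies.}
In~\cite{liu2025row}, $W$ is the lazy Metropolis--Hastings matrix of a
connected undirected graph with degrees $d_i$. That is,
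$\pi_iW_{ij}=(1-\varepsilon)\min\{\pi_i/d_i,\pi_j/d_j\}$ on edges, with
$\varepsilon\in(0,1)$, and the remaining mass is on the diagonal. This
expression is symmetric in $i$ and $j$, so $M$ is self-adjoint in
$L^2(\pi;\R^d)$. Our $\rho$ is therefore the second-largest eigenvalue modulus
of $W$. It is called $\rho_J$ for Strategy~I and $\rho_\Lambda$ for
Strategy~II, and it is less than one because $W$ is irreducible and aperiodic.
Self-adjointness plays no further role.

\section{Convergence Rate for Weighted Gradient Tracking}
\subsection{Assumptions and Descent Lemma}
The assumptions are those of~\cite{liu2025row}, except that we allow more
general $W$. We spell out the lower bound on $F$ and the independence of the
samples, both of which are also used there.

\begin{assumption}[Smoothness]\label{ass:smooth}
Every $\nabla F_i$ is $\beta$-Lipschitz, and $\Delta:=F(\tb_0)-\inf F$ is
finite.
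\end{assumption}

\begin{assumption}[Gradient noise]\label{ass:noise}
The samples $\xi_{i,t}\sim\mathcal D_i$ are independent. For all $i$ and
$\theta$, the vector $\nabla f_i(\theta;\xi)-\nabla F_i(\theta)$ has mean zero
and second moment at most $\upsilon^2$.
\end{assumption}

\begin{assumption}[Mixing]\label{ass:mix}
$\rho<1$.
\end{assumption}

By induction, all variables in~\eqref{eq:gt} have finite second moments. Let
$X_t=(I-\Pi)\Theta_t$ be the consensus error. It enters the descent of $F$ as
follows (proof in Appendix~\ref{app:descent}).

\begin{lemma}\label{lm:descent}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise},
\[
\E\|\nabla F(\tb_t)\|^2+(1-\alpha\beta)\E\|\bar h_t\|^2
\le\frac2\alpha\E\big[F(\tb_t)-F(\tb_{t+1})\big]
+\ell\beta^2\E\np{X_t}^2+\alpha c_\lambda\beta\upsilon^2 .
\]
\end{lemma}

\subsection{Consensus Error}
The noise $N_t=G(g_t-h_t)$ enters the tracker at time $t$ and is subtracted at
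time $t+1$. Thus $Y_t$ is correlated with the noise in its own update. We work
instead with $Y_t-N_t=\E[Y_t\mid\cF_t]$, which is uncorrelated with $N_t$. Its
initial value is $Gh_0$, so the initial error is the deterministic number
\[
e_0=\np{X_0}^2+\alpha^2\np{(I-\Pi)Gh_0}^2 .
\]
This substitution gives the following bound (proof in
Appendix~\ref{app:consensus}).

\begin{proposition}\label{prop:consensus}
Under Assumptions~\ref{ass:smooth}--\ref{ass:mix}, if
$\alpha\le\delta^2/(6\ell\beta)$, then for every $T\ge1$,
\[
\sum_{t=0}^{T-1}\E\np{X_t}^2\le
\frac{9}{8\delta^3}\big(e_0+4T\ell\alpha^2\upsilon^2\big)
+\frac{\alpha^2}{32}\sum_{t=0}^{T-1}\E\|\bar h_t\|^2 .
\]
\end{proposition}

\subsection{Convergence Rate}
The last two statements add up to the rate (proof in Appendix~\ref{app:rate}).

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:smooth}--\ref{ass:mix}, if
$\alpha\le\delta^2/(6\ell\beta)$, then for every $T\ge1$,
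\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\tb_t)\|^2\le
\frac{2\Delta}{\alpha T}+\alpha c_\lambda\beta\upsilon^2
+\frac{9\ell\beta^2e_0}{8\delta^3T}
+\frac{9\ell^2\alpha^2\beta^2\upsilon^2}{2\delta^3}.
\end{equation}
\end{theorem}

To state the theorem of Liu et al., define
\[
A(\rho)=\frac{1+\rho^2}{(1-\rho^2)^3},\quad
B(\rho)=\frac{2(1+3\rho^4)}{(1-\rho^2)^3(1-\rho)},\quad
K(\rho)=\frac{6(4\rho^4-5\rho^2+3)}{(1-\rho^2)^3},
\]
and
\[
\mathcal E_0=\|X_0\|_{F,\lambda}^2+\alpha^2\,\E\|(I-\Pi)Y_0\|_{F,\lambda}^2 .
\]
This last quantity is written $\|E^{(0)}\|_{F,\lambda}^2$
in~\cite{liu2025row}. Since $Y_0$ is random, we make the expectation explicit.

\begin{theorem}[{\cite[Theorem~6.5]{liu2025row}}]\label{th:liu}
Let $(\ell,\kappa,\rho)=(\lmax,\kappa_\lambda,\rho_J)$ for Strategy~I and
$(\ell,\kappa,\rho)=(1,1,\rho_\Lambda)$ for Strategy~II. Under
Assumptions~\ref{ass:smooth}--\ref{ass:mix}, if
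$\alpha<1/\big(\ell\beta\sqrt{62B(\rho)}\big)$, then
\begin{equation}\label{eq:liu}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\tb_t)\|^2\le{}&
\frac1{C_2}\Big(\frac{2\Delta}{\alpha T}+\alpha c_\lambda\beta\upsilon^2\Big)
+\frac{\kappa^2K(\rho)\beta^2\mathcal E_0}{C_1C_2\,nT}\\
&+\frac{18\ell^2\alpha^2\beta^2\upsilon^2}{C_1C_2}
\Big(A(\rho)+\frac32c_\lambda\alpha^2\beta^2B(\rho)\Big),
\end{aligned}
\end{equation}
where $C_1=1-60\ell^2\alpha^2\beta^2B(\rho)$ and
$C_2=1-2\ell^2\alpha^2\beta^2B(\rho)/C_1$ are positive.
\end{theorem}

Theorem~\ref{th:liu} follows from Theorem~\ref{th:main} by comparing
coefficients (Appendix~\ref{app:liu}). The comparison shows
that~\eqref{eq:liu} remains true with $C_1$ and $C_2$ replaced by $1$ and with
the term $\frac32c_\lambda\alpha^2\beta^2B(\rho)$ deleted.

\begin{remark}[Where the weight factors come from]
For Strategy~I, $\np{\cdot}$ is a multiple of the ordinary Frobenius norm. The
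factor $\lmax^2$ in the last term of~\eqref{eq:main} arises from the two
inequalities in~\eqref{eq:weights}. One is used when the rescaled noise enters
the network, and the other when the disagreement perturbs the weighted
gradient.
\end{remark}

\section{Head-to-Head Convergence: Spectral Conditions and Step Sizes}
Following~\cite{liu2025row}, we compare the two upper bounds and leave aside
their dependence on the initialization. Put $\delta_J=1-\rho_J$ and
$\delta_\Lambda=1-\rho_\Lambda$. The proof of the next statement is in
Appendix~\ref{app:compare}.

\begin{corollary}\label{cor:compare}
Suppose the weights are not all equal, so that $\lmax>1$.
\begin{itemize}
\item[(a)] If $\delta_\Lambda\ge\lmax^{-1/2}\delta_J$, then every step size that
Theorem~\ref{th:main} admits for Strategy~I is admitted for Strategy~II, and
the coefficient of $\alpha^2\beta^2\upsilon^2$ in~\eqref{eq:main} is strictly
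smaller for Strategy~II.
\item[(b)] If $\delta_\Lambda\ge\min\{(1+\eta)\lmax^{-1/2},1\}\,\delta_J$ with
$\eta=\frac12$, then $A(\rho_\Lambda)<\lmax^2A(\rho_J)$ and
$B(\rho_\Lambda)<\lmax^2B(\rho_J)$.
\end{itemize}
\end{corollary}

The two inequalities in (b) are the criterion for faster convergence used
in~\cite[Theorem~7.1]{liu2025row}, which asserts that some $\eta>0$ works. The
proof there finds the smaller value $\eta\approx0.102$ by calculus. Part (a)
says that $\eta=0$ suffices for the bound~\eqref{eq:main}.

\section{Conclusions and Limitations}
The rates of both weighting strategies follow from a standard descent lemma and
two uses of convexity, once the tracker is replaced by its conditional
expectation and errors are measured in the stationary norm. The argument also
applies on directed graphs, provided $\rho<1$ and node $i$ knows
$\lambda_i/(n\pi_i)$. As in~\cite{liu2025row}, the comparison of the strategies
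concerns upper bounds, and we prove no lower bound for Strategy~I. We also do
not exploit the signs of the eigenvalues, which are known to improve the
dependence on $\delta$ for uniform
weights~\cite{koloskova2021,alghunaim2022,acs2026}.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof for the Convergence Rate}
\subsection{Technical lemma}
\begin{lemma}\label{lm:step}
Let $U,Z,R$ be square-integrable random $n\times d$ matrices. If $U$ is
$\cF_t$-measurable and $\E[Z\mid\cF_t]=0$, then under
Assumption~\ref{ass:mix},
\[
\E\np{M(U+Z)+\delta R}^2\le
\rho\,\E\np{U}^2+\rho\,\E\np{Z}^2+\delta\,\E\np{R}^2 .
\]
\end{lemma}
\begin{proof}
The norm on the left is at most $\rho\np{U+Z}+\delta\np{R}$. Since
$\rho+\delta=1$, its square is at most $\rho\np{U+Z}^2+\delta\np{R}^2$. Take
expectations and use $\E\langle U,Z\rangle_\pi=0$.
\end{proof}
Note that $R$ may depend on $Z$ in any way.

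\subsection{Descent lemma}\label{app:descent}
\begin{proof}[Proof of Lemma~\ref{lm:descent}]
Given $\cF_t$, the errors $g_{i,t}-h_{i,t}$ are independent and centered, so
\begin{equation}\label{eq:variance}
\E[\bar g_t\mid\cF_t]=\bar h_t,\qquad
\E\|\bar g_t\|^2\le\E\|\bar h_t\|^2+c_\lambda\upsilon^2 .
\end{equation}
The gradient of $F$ is $\beta$-Lipschitz. With~\eqref{eq:mean}
and~\eqref{eq:variance}, this gives
\[
\frac2\alpha\E\big[F(\tb_{t+1})-F(\tb_t)\big]\le
-2\E\langle\nabla F(\tb_t),\bar h_t\rangle
+\alpha\beta\big(\E\|\bar h_t\|^2+c_\lambda\upsilon^2\big).
\]
Now substitute $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$. The claim
follows because, by Jensen's inequality and~\eqref{eq:weights},
\[
\|\nabla F(\tb_t)-\bar h_t\|^2\le
\frac{\beta^2}{n}\sum_{i=1}^n\lambda_i\|\tb_t-\theta_{i,t}\|^2
\le\ell\beta^2\np{X_t}^2 .\qedhere
\]
\end{proof}

\subsection{Consensus error analysis}\label{app:consensus}
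\begin{proof}[Proof of Proposition~\ref{prop:consensus}]
\textbf{Two recursions of the same form.}
The noise $N_t=G(g_t-h_t)$ satisfies $\E[N_t\mid\cF_t]=0$, and
$\E\np{N_t}^2\le\ell\upsilon^2$ by~\eqref{eq:weights}. The tracker update reads
\begin{equation}\label{eq:tracker}
Y_{t+1}-N_{t+1}=W(Y_t-N_t)-(I-W)N_t+G(h_{t+1}-h_t),\qquad Y_0-N_0=Gh_0 .
\end{equation}
Since $h_{t+1}$ and $N_t$ are $\cF_{t+1}$-measurable, induction shows that
$Y_t-N_t$ is $\cF_t$-measurable. Define
\[
S_t=-\frac{\alpha}{\delta}M(Y_t-N_t),\qquad
R_t=-\frac{\alpha}{\delta^2}MG(h_{t+1}-h_t).
\]
Multiply the update of $\Theta_t$ by $I-\Pi$, and~\eqref{eq:tracker} by
$-\frac\alpha\delta M$. By~\eqref{eq:algebra},
\[
X_{t+1}=M\big(X_t-\alpha N_t\big)+\delta S_t,\qquad
S_{t+1}=M\Big(S_t+\frac\alpha\delta(I-M)N_t\Big)+\delta R_t .
\]
Put $a_t=\E\np{X_t}^2$ and $b_t=\E\np{S_t}^2$. Both $X_t$ and $S_t$ are
$\cF_t$-measurable, and $\np{I-M}\le1+\rho$, so Lemma~\ref{lm:step} gives
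\[
a_{t+1}\le\rho a_t+\delta b_t+\rho\ell\alpha^2\upsilon^2,\qquad
b_{t+1}\le\rho b_t+\delta\,\E\np{R_t}^2
+\frac{\rho(1+\rho)^2}{\delta^2}\ell\alpha^2\upsilon^2 .
\]
Add these, using $\rho+\delta=1$ and $\delta^2+(1+\rho)^2=2+2\rho^2\le4$:
\begin{equation}\label{eq:sum}
a_{t+1}+b_{t+1}\le a_t+b_t-\delta a_t+\delta\,\E\np{R_t}^2
+\frac{4\rho\ell\alpha^2\upsilon^2}{\delta^2}.
\end{equation}

\noindent\textbf{The gradient increment.}
We have $\np{M}\le1$ and $\np{G}\le\ell$. Smoothness and the step-size bound
therefore give $\np{R_t}\le\frac16\np{\Theta_{t+1}-\Theta_t}$. By Pythagoras
and~\eqref{eq:mean},
$\np{\Theta_{t+1}-\Theta_t}^2=\np{X_{t+1}-X_t}^2+\alpha^2\|\bar g_t\|^2$.
Hence, by~\eqref{eq:variance} and $c_\lambda\le1$,
\begin{equation}\label{eq:increment}
\E\np{R_t}^2\le\frac{a_{t+1}+a_t}{18}
+\frac{\alpha^2}{36}\big(\E\|\bar h_t\|^2+\upsilon^2\big).
\end{equation}

\noindent\textbf{Telescoping.}
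Insert~\eqref{eq:increment} into~\eqref{eq:sum}. The coefficient of
$\alpha^2\upsilon^2$ is $4\rho\ell/\delta^2+\delta/36$, which is at most
$4(\rho+\delta)\ell/\delta^2=4\ell/\delta^2$. Thus
$V_t=(1-\frac{\delta}{18})a_t+b_t\ge0$ satisfies
\[
\frac{8\delta}{9}a_t\le V_t-V_{t+1}+\frac{4\ell\alpha^2\upsilon^2}{\delta^2}
+\frac{\delta\alpha^2}{36}\E\|\bar h_t\|^2 .
\]
Since $S_0=-\frac\alpha\delta M(I-\Pi)Gh_0$, we have $V_0\le e_0/\delta^2$. Sum
over $0\le t<T$ and multiply by $9/(8\delta)$.
\end{proof}

\subsection{Obtaining the final rate}\label{app:rate}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Sum Lemma~\ref{lm:descent} over $0\le t<T$ and insert
Proposition~\ref{prop:consensus}. The sum $\sum_t\E\|\bar h_t\|^2$ has
coefficient $1-\alpha\beta$ on the left and $\ell\alpha^2\beta^2/32$ on the
right. The first is the larger, since $\alpha\beta\le\ell\alpha\beta\le\frac16$.
Discard both terms and divide by $T$.
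\end{proof}

\subsection{Proof of Theorem~\ref{th:liu}}\label{app:liu}
\begin{proof}
For $0\le\rho<1$ we have
\begin{equation}\label{eq:constants}
\delta^3A(\rho)=\frac{1+\rho^2}{(1+\rho)^3}\ge\frac14,\qquad
\delta^4B(\rho)=\frac{2(1+3\rho^4)}{(1+\rho)^3}\ge\frac35,\qquad
K(\rho)\ge\frac92A(\rho).
\end{equation}
The first holds because $(1+\rho)^3\le2(1+\rho)^2\le4(1+\rho^2)$. For the
second, $3\rho\le1+3\rho^2$ and $\rho^3\le\rho^2$ give
$(1+\rho)^3\le2+7\rho^2$, and this is at most $\frac{10}{3}(1+3\rho^4)$ because
$30\rho^4-21\rho^2+4\ge0$. The third is equivalent to
$16\rho^4-23\rho^2+9\ge0$. Both of these quadratics in $\rho^2$ have negative
discriminant.

By~\eqref{eq:constants}, $62B(\rho)\ge36/\delta^4$. So every step size allowed
in Theorem~\ref{th:liu} satisfies $\alpha\le\delta^2/(6\ell\beta)$,
and~\eqref{eq:main} holds. Again by~\eqref{eq:constants},
\[
\frac{9}{8\delta^3}\le K(\rho),\qquad \frac{9}{2\delta^3}\le18A(\rho).
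\]
For both strategies $\ell\pi_i\le\kappa^2\lambda_i/n$. As $Gh_0=\E Y_0$,
Jensen's inequality gives $\ell e_0\le\kappa^2\mathcal E_0/n$. Finally, with
$s=\ell^2\alpha^2\beta^2B(\rho)<1/62$, both $C_1=1-60s$ and
$C_2=(1-62s)/(1-60s)$ lie in $(0,1]$. Each of the four terms on the right
of~\eqref{eq:main} is therefore at most the corresponding term
of~\eqref{eq:liu}.
\end{proof}

\section{Proof for the Comparison of the Two Strategies}\label{app:compare}
\begin{proof}[Proof of Corollary~\ref{cor:compare}]
(a) The hypothesis gives $\delta_\Lambda^2\ge\delta_J^2/\lmax$ and
$\delta_\Lambda^{-3}\le\lmax^{3/2}\delta_J^{-3}<\lmax^2\delta_J^{-3}$. These
are the two claims.

(b) Let $r=\delta_J/\delta_\Lambda$. If $r\le1$, then $\rho_\Lambda\le\rho_J$,
and the claim holds because $A$ and $B$ are increasing and $\lmax>1$. If $r>1$,
the hypothesis forces $r\le\frac23\lmax^{1/2}$, so $4r^4<\lmax^2$. The formulas
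in~\eqref{eq:constants} show that $\delta^3A(\rho)\in[\frac14,1]$ and
$\delta^4B(\rho)\in[\frac35,2]$. Hence both $A(\rho_\Lambda)/A(\rho_J)$ and
$B(\rho_\Lambda)/B(\rho_J)$ are at most $4r^4<\lmax^2$.
\end{proof}

\end{document}
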